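# Nonparametric modeling of the gap time given the entire recurrence history

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonparametric models for gap times usually replace the history of a subject by a few summaries, such as the number of past recurrences. We ask what it costs to keep all of it. We consider $n$ independent subjects with independent censoring and bounded follow-up. The log hazard is assumed to lie in a tensor product spline space of order $m\ge2$ with one factor for each past gap time. The space contains interactions of every order, does not discount old gaps, and puts no bound on the number of recurrences. The local minimax rate for the squared error is shown to be
$$n^{-2m/(2m+1)}\exp\{(\kappa+o(1))\sqrt{\log n}\},$$
with $\kappa$ explicit. In this space, the entire history thus costs more than any power of $\log n$ but less than any power of $n$. The rate is attained by a finite dimensional penalized likelihood estimate with a data-driven smoothing parameter. The main tool is an asymptotic formula for the eigenvalues on the space of histories.

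**Keywords** Penalized likelihood · Recurrent event · Gap time hazard function · Tensor product spline · Eigenvalue asymptotics · Minimax rate

## 1 Introduction

When a subject can fail repeatedly, the risk of the next failure may depend on the timing of all the earlier ones. The regression framework of Prentice et al. (1981) allows for this in principle, but fitted models compress the past into a frailty or a short list of covariates. Du (2009) estimated the gap time hazard by tensor product smoothing splines, with a covariate updated at each recurrence, and used the number of past recurrences to carry part of the history. Nothing in that likelihood prevents the covariate from being the complete list of past gap times. However, such a covariate has unbounded dimension, and its distribution is generated by the unknown hazard. It is then unclear whether any polynomial rate of convergence survives.

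Existing theory mostly fixes the dimension or the form of the dependence. Gu (1996, 2002) and Du (2009) obtain rates from an assumed growth of eigenvalues, which is available for a fixed number of variables. For regression with interactions of order at most $p$, Lin (2000) found the optimal rate $\{n(\log n)^{1-p}\}^{-2m/(2m+1)}$. Recent fixed-dimensional results include Munch et al. (2024) for hazards and Kalogridis (2026) for general kernel regression. Intensities with long memory have been studied under Hawkes-type structure; see Bonnet and Sangnier (2024) and Chen et al. (2024). Approximation theory for infinitely many variables typically requires the variables to become less important or smoother; see Dũng and Griebel (2016) and Gnewuch et al. (2019). We know of no minimax rate for a hazard with unrestricted smooth interactions among an unbounded number of past gaps.

In this paper we determine such a rate, for log hazards in the tensor product space of Sect. 2.2 and independently censored follow-up of maximal length $\tau$. For cubic splines it is
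$$n^{-4/5}\exp\{(\kappa+o(1))\sqrt{\log n}\},\qquad \kappa^2=\frac{64}{125\pi}\int_0^\tau\{\theta h(s)\}^{1/4}ds .$$
Here $\theta$ is the weight in the spline kernel, and $h(s)$ is the hazard at calendar time $s$ after a long run of short gaps. The censoring distribution enters only through $\tau$. No eigenvalue condition is assumed. The boundedness of the fitted log hazard, which is Condition 3 of Du (2009), becomes a conclusion.

The mechanism is that all the gaps of a subject must fit into one window. This constraint makes the infinite product kernel bounded and limits the volume of long histories. The resulting eigenvalue count has the same exponential term as Oppenheim's (1927) count of unordered factorizations, a count that also appears in approximation theory (Bonito et al. 2019). We borrow Rankin's device from number theory, the bracketing method for weighted eigenvalue problems (Birman and Solomyak 1980), and the effective dimension bounds of Caponnetto and De Vito (2007).

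Section 2 presents the model, the estimate and the three main theorems. Section 3 examines two simpler alternatives, and Sect. 4 concludes. Proofs are in the appendices.

## 2 Penalized likelihood method

### 2.1 Model

The subjects are independent and identically distributed. Subject $i$ has recurrences at $S_{i1}<S_{i2}<\cdots$, with $S_{i0}=0$ and gap times $T_{ik}=S_{ik}-S_{i,k-1}$, and is followed until time $C_i$.

*Condition 1:* $C_i$ is independent of the recurrences, and its law does not depend on the hazard. Moreover $0<C_i\le\tau<\infty$, and $G(s)=\mathrm{Prob}(C_i\ge s)>0$ for all $s<\tau$.

For $S_{i,k-1}<s\le S_{ik}$, the state of the subject is
$$X_i(s)=(s-S_{i,k-1},\,T_{i,k-1},\ldots,T_{i1}).$$
It lies in $\Delta_k=\{x\in[0,\infty)^k:|x|\le\tau\}$, where $|x|=\sum_jx_j$ is the calendar time. The state space $\mathcal X$ is the disjoint union of the $\Delta_k$, $k\ge1$. The hazard at time $s$ is $e^{\eta_0(X_i(s))}$. Since the state records the whole past, this is not yet a restriction on the dependence.

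For a function $f$ on $\mathcal X$, write $f_i(s)=f(X_i(s))$. Let $N_i$ count the observed recurrences, and let $A_i(s)=\int_0^{s\wedge C_i}e^{\eta_{0,i}(t)}dt$. For bounded $\eta_0$, $M_i=N_i-A_i$ is a square integrable martingale in calendar time (Andersen et al. 1993). Define
$$V(f)=E\int f_i^2\,dA_i=E\int f_i^2\,dN_i=\int_{\mathcal X}f^2w\,dx .$$
Writing $x^{(j)}=(x_j,\ldots,x_k)$, the weight on $\Delta_k$ is
$$w(x)=G(|x|)\prod_{j=1}^k\exp\Big\{\eta_0(x^{(j)})-\int_0^{x_j}e^{\eta_0(t,x_{j+1},\ldots,x_k)}dt\Big\}.\tag{1}$$
We measure the error of an estimate $\eta$ by $V(\eta-\eta_0)$ and by the symmetrized Kullback–Leibler distance
$$\mathrm{SKL}(\eta_0,\eta)=\int_{\mathcal X}(\eta-\eta_0)(e^{\eta-\eta_0}-1)\,w\,dx .$$

### 2.2 Estimation

Fix an integer $m\ge2$ and $\theta>0$. We use the polynomial spline kernel with side conditions at zero (Wahba 1990),
$$R(s,t)=1+\theta\sum_{l=1}^{m-1}\frac{(st)^l}{(l!)^2}+\theta R_1(s,t),\qquad R_1(s,t)=\int_0^\infty\frac{(s-u)_+^{m-1}(t-u)_+^{m-1}}{\{(m-1)!\}^2}du .$$
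Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $W_2^m[0,\tau]$, with squared norm
$$f(0)^2+\theta^{-1}\Big\{\sum_{l=1}^{m-1}f^{(l)}(0)^2+\int_0^\tau (f^{(m)})^2\Big\}.$$
For $x\in\Delta_k$ and $x'\in\Delta_{k'}$, both padded with zeros, put
$$\mathcal R(x,x')=(1+I_{[k=k']})\;R(|x|,|x'|)\prod_{j\ge1}R(x_j,x_j').\tag{2}$$
The product is finite because $R(0,\cdot)=1$. The three factors correspond to the number of recurrences, the calendar time and the individual gaps. Let $\mathcal H$ be the RKHS of $\mathcal R$, with norm $\|\cdot\|$.

*Condition 2:* $\eta_0\in\mathcal H$.

*Example 1* The space contains the renewal models $\phi(x_1)$ and the Poisson models $\phi(|x|)$, for every $\phi\in W_2^m$. It contains every tensor product Sobolev function of calendar time and finitely many recent gaps. To these one may add a different function on each $\Delta_k$, with square summable norms. It also contains models of infinite memory, such as $\sum_ja_j\phi(x_j)$ with $\phi(0)=0$ and $\sum_ja_j^2<\infty$. □

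Let $\mathcal N_J=\mathrm{span}\{1,x_1,\ldots,x_1^{m-1}\}$, and let $J(\eta)$ be the squared distance in $\mathcal H$ from $\eta$ to $\mathcal N_J$. The estimate minimizes the strictly convex functional
$$-\frac1n\sum_{i=1}^n\Big\{\int\eta_i\,dN_i-\int_0^{C_i}e^{\eta_i(s)}ds\Big\}+\frac\lambda2J(\eta).\tag{3}$$
Up to normalization, this is the criterion of Du (2009) with the full history as covariate. As in that paper, one may minimize either in $\mathcal H$ or in the finite dimensional space
$$\mathcal H_n=\mathcal N_J+\mathrm{span}\{\mathcal R(v,\cdot):v=X_i(S_{ik}),\ S_{ik}\le C_i\}.$$

### 2.3 Smoothing parameter selection

Let $Q$ be the Gram matrix of $\mathcal R$ at the points $v$ defining $\mathcal H_n$. We take $\hat\lambda$ to be the unique root of
$$\hat d(\lambda):=\mathrm{tr}\{Q(Q+n\lambda I)^{-1}\}=\frac{n\lambda}{\log n},\tag{4}$$
and $\hat\lambda=1$ if no recurrence is observed. The rule uses neither $G$ nor any knowledge of $\eta_0$.

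### 2.4 Asymptotic convergence

Lemma 1 below shows that the limit
$$h(s)=\lim_{k\to\infty}\exp\eta_0(s/k,\ldots,s/k)\qquad(k\text{ coordinates})\tag{5}$$
exists and is positive. For a Poisson process $h$ is the intensity. For a renewal process it is the gap time hazard at zero. Define
$$b=\frac1\pi\int_0^\tau\{\theta h(s)\}^{1/(2m)}ds,\qquad \kappa=\frac{4m\sqrt b}{(2m+1)^{3/2}},\qquad \rho_n(a)=n^{-\frac{2m}{2m+1}}e^{a\sqrt{\log n}} .$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $V$ with respect to $\|\cdot\|^2$. Put
$$D(\lambda)=\#\{\nu:\mu_\nu\ge\lambda\},\qquad d(\lambda)=\sum_\nu\frac{\mu_\nu}{\mu_\nu+\lambda}.$$

**Theorem 1** *Assume Conditions 1 and 2, and let $L=(2m)^{-1}\log(1/\lambda)$. As $\lambda\to0$, both $\log D(\lambda)$ and $\log d(\lambda)$ equal*
$$L+\{2+o(1)\}\sqrt{bL},$$
*uniformly over $\eta_0$ in any ball of $\mathcal H$.*

In particular, $\mu_\nu=\nu^{-2m}\exp\{(4m+o(1))\sqrt{b\log\nu}\}$. Hence the eigenvalue condition of Du (2009) holds with every exponent below $2m$, although there are infinitely many variables. Informally, $\Delta_k$ contributes about $e^L(bL)^k/(k!)^2$ eigenvalues. One factorial comes from the volume of the simplex and the other from the tensor product. The contribution peaks at $k\approx\sqrt{bL}$.

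**Theorem 2** *Assume Conditions 1 and 2. Let $\hat\eta$ minimize (3) with $\lambda=\hat\lambda$, in either $\mathcal H$ or $\mathcal H_n$. For every $B<\infty$ there is $r<\infty$ with the following property. For every $\varepsilon>0$, with probability tending to one uniformly over $\|\eta_0\|\le B$, the estimate $\hat\eta$ exists, $\|\hat\eta-\eta_0\|\le r$, and*
$$V(\hat\eta-\eta_0)+\mathrm{SKL}(\eta_0,\hat\eta)\le\rho_n(\kappa+\varepsilon).$$

**Theorem 3** *Assume Conditions 1 and 2, and fix $\eta_0$ and $\varepsilon>0$. There are integers $k_n\sim\{b\log n/(2m+1)\}^{1/2}$ such that*
$$\inf_{\tilde\eta}\ \sup_{\eta\in\mathcal F_n}\ \mathrm{Prob}_\eta\{\mathrm{SKL}(\eta,\tilde\eta)\ge\rho_n(\kappa-\varepsilon)\}\to1 .$$
*Here the infimum is over all estimates, and $\mathcal F_n$ consists of the $\eta$ with $\|\eta-\eta_0\|\le1/\log n$ that agree with $\eta_0$ outside $\Delta_{k_n}$. The same holds for the loss $V(\tilde\eta-\eta)$, with $V$ computed under $\eta$.*

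All members of $\mathcal F_n$ have the same $h$, and hence the same $\kappa$. The two bounds therefore match at every $\eta_0\in\mathcal H$. The full difficulty is already present in the hazard of a single recurrence, whose index is of order $\sqrt{\log n}$.

## 3 Two simpler alternatives

### 3.1 Isotropic smoothness

If smoothness is measured by the total order of the derivatives, no polynomial rate is possible. A similar slow regime occurs in regression on a Poisson process (Cadre and Truquet 2015).

**Proposition 1** *Assume Condition 1. For an integer $\alpha\ge1$, let $\mathcal C_\alpha$ be the class of log hazards whose partial derivatives of total order $0,\ldots,\alpha$ are bounded by one on every $\Delta_k$. Then for every $\varepsilon>0$,*
$$\inf_{\tilde\eta}\sup_{\eta\in\mathcal C_\alpha}\mathrm{Prob}_\eta\Big\{\mathrm{SKL}(\eta,\tilde\eta)\ge e^{-(2\sqrt\alpha+\varepsilon)\sqrt{\log n\,\log\log n}}\Big\}\to1 .$$

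### 3.2 Truncated histories

Theorem 3 might suggest that one can discard all but the last $O(\sqrt{\log n})$ gaps. This is not so.

**Proposition 2** *Assume Condition 1. For every $p\ge1$ there is $\eta_0$ with $\|\eta_0\|\le1$ such that*
$$V(\tilde\eta-\eta_0)\ge c\,(\tau/2)^{p}/(p+4)!$$
*for every $\tilde\eta$ that depends on $x\in\Delta_k$ only through $k$, $|x|$ and $x_1,\ldots,x_p$. The constant $c>0$ does not depend on $p$.*

To attain the rate of Theorem 2 on the unit ball, such an estimate needs
$$p\ge\Big\{\frac{2m}{2m+1}-o(1)\Big\}\frac{\log n}{\log\log n}.$$

## 4 Discussion

With bounded follow-up and tensor product smoothness, the penalized likelihood method of Du (2009) can use the whole history and keep the exponent of the univariate problem. The remaining factor $\exp\{(\kappa+o(1))\sqrt{\log n}\}$ is unavoidable.

Condition 2 is a real restriction. It controls mixed derivatives in all the gaps at once, with a given weight $\theta$, and it forces the hazard to be bounded. Thus it excludes, for example, the hazard induced by a gamma frailty. Our results are asymptotic, and we have neither quantified the $o(1)$ term nor studied finite samples. We do not know whether delete-one-subject cross-validation attains the constant $\kappa$.

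## Appendix A: eigenvalue analysis

Throughout, $\|\eta_0\|\le B$. Constants $c>0$ may change from line to line. They, and all $O$ and $o$ terms, depend only on $m,\theta,\tau,G,B$, and on the auxiliary numbers $\varepsilon,\tau'$ once these are fixed.

**Lemma 1** *We have $\mathcal R(x,x)\le c_0^2$ for a constant $c_0$, so that $\sup|f|\le c_0\|f\|$ on $\mathcal H$. The limit (5) exists, and $\log h$ is bounded and Lipschitz with constant $c$. Uniformly on $\Delta_k$,*
$$w(x)=G(|x|)\,e^{O(\sqrt k)}\prod_{j=1}^kh(|x^{(j)}|).\tag{6}$$

*Proof* Since $m\ge2$, we have $1\le R(s,t)\le1+cst$ on $[0,\tau]^2$. As $\sum_jx_jx_j'\le\tau^2$, it follows that
$$0\le\prod_jR(x_j,x_j')-1\le c\sum_jx_jx_j'.$$
This bounds $\mathcal R$.

Let $\Phi(s,x)$ be the representers of the kernel $R(s,s')\prod_jR(x_j,x_j')$, with $s$ treated as a free variable. By (2), we can write $\eta_0(x)=\langle f+g_k,\Phi(|x|,x)\rangle$ on $\Delta_k$, where $\|f\|^2+\sum_k\|g_k\|^2=\|\eta_0\|^2$. Put $\Phi^\circ(s,x)=\Phi(s,x)-\Phi(s,0)$. Then
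$$\langle\Phi^\circ(s,x),\Phi^\circ(s',x')\rangle=R(s,s')\Big\{\prod_jR(x_j,x_j')-1\Big\}\le c\sum_jx_jx_j'.$$
For $x=(s/k,\ldots,s/k)$ this gives $\Phi^\circ(s,x)\to0$, and also $\|g_k\|\to0$. Hence $\log h(s)=\langle f,\Phi(s,0)\rangle$. This function has norm at most $B$ in the RKHS of $R$, so it is bounded and Lipschitz.

For any $x\in\Delta_k$,
$$\Big\|\sum_{j=1}^k\Phi^\circ(|x^{(j)}|,x^{(j)})\Big\|^2\le c\sum_{l=0}^{k-1}\Big(\sum_{j\ge1}x_{j+l}\Big)^2\le ck\tau^2 .$$
Also $\sum_{j\le k}\|g_j\|\le B\sqrt k$. Therefore
$$\sum_j\{\eta_0(x^{(j)})-\log h(|x^{(j)}|)\}=O(\sqrt k).$$
The integrals in (1) sum to at most $\tau e^{c_0B}$, and (6) follows. □

*Step 1: Power sums.*

Let $q=(1+\delta)/(2m)$ with $0<\delta\le1$. For a kernel $\Gamma$ and a weight $v$, let $Z(\Gamma,v)$ be the sum of the $q$th powers of the eigenvalues of the integral operator of $\Gamma$ on $L_2(v)$. The nonzero eigenvalues are also those of the form $\int f^2v$ on the RKHS of $\Gamma$. The first description is linear in $\Gamma$ and the second is linear in $v$.

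For nonnegative compact operators and $0<q\le1$, one has $\mathrm{tr}(T+T')^q\le\mathrm{tr}\,T^q+\mathrm{tr}\,T'^q$ (McCarthy 1967). Thus $Z$ is monotone, countably subadditive and homogeneous of degree $q$ in each argument, with kernels ordered by nonnegative definiteness. It is multiplicative under tensor products. Write $z(\sigma)=Z(R,e^{-\sigma t}I_{[0\le t\le\tau]})$.

**Lemma 2** *(i) We have $z(0)\le c/\delta$. For every bounded weight $v$ on $\Delta_k$, $Z(\mathcal R,v)\le(c/\delta)Z(R^{\otimes k},v)$.*

*(ii) If $\delta\to0$ while $\gamma=\sigma\delta$ stays in a compact subset of $(0,\infty)$, then $z(\sigma)\le2m\theta^{1/(2m)}/(\pi\gamma)+o(1)$.*

*Proof* (i) Functions in $W_2^m[0,\tau]$ have $2\tau$-periodic extensions of comparable Sobolev norm. By the inclusion theorem of Aronszajn (1950), $R(s,s')$ is therefore dominated, as a kernel, by
$$c\sum_{l\ge0}(1+l)^{-2m}\cos\{\pi l(s-s')/\tau\}.$$
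Each cosine is a sum of two kernels $a(s)a(s')$ with $|a|\le1$. Multiplying a kernel by $a(|x|)a(|x'|)$ has the same effect on $Z$ as multiplying the weight by $a^2$. Both claims now follow from subadditivity and $\sum_l(1+l)^{-1-\delta}\le c/\delta$.

(ii) The polynomial part of $R$ has rank $m$ and trace $O(1/\sigma)$, so it contributes $o(1)$. By scaling, the eigenvalues of $R_1$ with weight $e^{-\sigma t}$ on $[0,\infty)$ are $\sigma^{-2m}a_\nu$, where the $a_\nu$ are those for $\sigma=1$. We claim that
$$\limsup_{\nu\to\infty}\nu\,a_\nu^{1/(2m)}\le2m/\pi.\tag{7}$$
Given (7), $\sum_\nu a_\nu^q\le\{2m/\pi+o(1)\}/\delta$. Multiplying by $\theta^q\sigma^{-1-\delta}$ and using $\sigma^{-\delta}\to1$ proves (ii).

To prove (7), fix $\varepsilon>0$ and let $y$ be large. Let $F$ be in the RKHS of $R_1$ with $\int_0^\infty(F^{(m)})^2=1$. Then $F(t)^2\le t^{2m-1}$, so $\int_{2\log y}^\infty F^2e^{-t}dt\le\varepsilon/y$.

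Cover $[0,2\log y]$ by cells $[i\varepsilon,(i+1)\varepsilon]$. On cell $i$, require that $F,\ldots,F^{(m-1)}$ agree at the two ends. Require also that the Fourier coefficients of $F$ on the cell vanish up to the order
$$r_i=\lfloor\varepsilon(ye^{-i\varepsilon})^{1/(2m)}/(2\pi)\rfloor .$$
These are $2r_i+1+m$ linear conditions. Under them, Parseval's identity gives $\int F^2e^{-t}\le y^{-1}\int(F^{(m)})^2$ on the cell. By the min–max principle,
$$\#\{\nu:a_\nu>(1+\varepsilon)/y\}\le\sum_i(2r_i+1+m)\le\frac{2m+\varepsilon}{\pi}y^{1/(2m)}+O(\log y).$$
Letting $y\to\infty$ and then $\varepsilon\to0$ gives (7). □

*Step 2: Upper bound.*

Fix $\varepsilon>0$. Split $[0,\tau]$ into consecutive intervals $I_1,\ldots,I_P$ of length $\tau/P$, on each of which $\log h$ varies by at most $\varepsilon$. Put $h_p=e^\varepsilon\sup_{I_p}h$.

For $x\in\Delta_k$, let $k_p$ be the number of $j$ with $|x^{(j)}|\in I_p$. By (6), $w(x)\le c\prod_ph_p^{k_p}$. The indices counted by $k_p$ form a run of consecutive integers, whose position is determined by $(k_1,\ldots,k_P)$. Omitting the largest index of the run, the other $k_p-1$ coordinates $x_j$ sum to at most $\tau/P$. For any $\sigma_p>0$, these coordinates therefore satisfy
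$$e^{\sigma_p\tau/P}\prod e^{-\sigma_px_j}\ge1 .$$

It follows that $w$ on $\Delta_k$ is at most $c$ times a sum of product weights on $[0,\tau]^k$, one for each $(k_1,\ldots,k_P)$ with sum $k$. In each product, a nonempty run $p$ contributes the constant $e^{\sigma_p\tau/P}$, one coordinate with weight $h_p$, and $k_p-1$ coordinates with weight $h_pe^{-\sigma_px_j}$. Sum over all $(k_1,\ldots,k_P)$ and use Step 1 with Lemma 2(i). This yields
$$\sum_\nu\mu_\nu^q\le\frac c\delta\prod_{p=1}^P\Big[1+\frac c\delta\,e^{q\sigma_p\tau/P}\sum_{i\ge0}\{h_p^qz(\sigma_p)\}^i\Big].$$

Choose $\sigma_p=(1+\varepsilon)2m(\theta h_p)^{1/(2m)}/(\pi\delta)$. By Lemma 2(ii), $h_p^qz(\sigma_p)\le(1+\varepsilon)^{-1}+o(1)$, so the geometric series stay bounded as $\delta\to0$. Hence
$$\log\sum_\nu\mu_\nu^q\le\frac{(1+\delta)(1+\varepsilon)}{\pi\delta}\sum_p\frac\tau P(\theta h_p)^{1/(2m)}+O\Big(\log\frac1\delta\Big).$$
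Since $\varepsilon$ is arbitrary, $\log\sum_\nu\mu_\nu^q\le\{b+o(1)\}/\delta$.

Finally $u/(1+u)\le u^q$ for $u\ge0$, so $d(\lambda)\le e^{(1+\delta)L}\sum_\nu\mu_\nu^q$. Taking $\delta=\sqrt{b/L}$ gives
$$\log d(\lambda)\le L+\{2+o(1)\}\sqrt{bL}.\tag{8}$$

*Step 3: Lower bound.*

Fix $\tau'\in(0,\tau)$, and let $b'$ be defined as $b$ with the integral taken over $[0,\tau']$. Set $k=\lfloor\sqrt{b'L}\rfloor$ and $\ell=1/L$. For integers $\tau'/\ell\ge a_1>\cdots>a_k>a_{k+1}=0$, define the box
$$\mathcal B_a=\prod_{j=1}^k\big[(a_j-a_{j+1}-1)\ell,\ (a_j-a_{j+1})\ell\big].\tag{9}$$
These are distinct cells of the grid of mesh $\ell$. On $\mathcal B_a$ we have $a_j\ell-k\ell\le|x^{(j)}|\le a_j\ell\le\tau'$. Since $k^2\ell=O(1)$, Lemma 1 gives
$$w\ge e^{-c\sqrt k}\prod_jh(a_j\ell)\quad\text{on }\mathcal B_a.\tag{10}$$

On a grid interval, consider the $W_2^m$ functions whose derivatives of orders $0,\ldots,m-1$ vanish at both ends, extended by zero. Their squared norm in the RKHS of $R$ is $\theta^{-1}\int(\phi^{(m)})^2$. Let $\phi_1,\phi_2,\ldots$ be the $L_2$-orthonormal eigenfunctions of this form. The trigonometric polynomials of period $\ell$ and degree at most $\lfloor(\nu+m)/2\rfloor$ that satisfy the end conditions form a space of dimension at least $\nu$. By the min–max principle,
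$$\int(\phi_\nu^{(m)})^2\le\{\pi(\nu+m)/\ell\}^{2m}.$$

Put $\beta(i)=\ell\{\theta h(i\ell)\}^{1/(2m)}/\pi$ and $Y_a=e^{L-c\sqrt k}\prod_j\beta(a_j)$, with $c$ as in (10). Let $\mathcal E$ be spanned by the products $\prod_j\phi_{\nu_j}(x_j)$ on the boxes $\mathcal B_a$ for which $\prod_j(\nu_j+m)\le Y_a$. These functions are set to zero outside $\Delta_k$.

The products are orthonormal in $L_2(dx)$ and orthogonal in the RKHS of $R^{\otimes k}$. By (10), a product on $\mathcal B_a$ has squared tensor norm at most $\lambda^{-1}\inf_{\mathcal B_a}w$. By (2), the norm in $\mathcal H$ is no larger than the tensor norm. Therefore
$$V(g)\ge\lambda\|g\|^2\qquad\text{for all }g\in\mathcal E.\tag{11}$$

It remains to count. Rounding down shows that the number of admissible $(\nu_1,\ldots,\nu_k)$ on $\mathcal B_a$ is at least the volume of $\{y\in[m+1,\infty)^k:\prod_jy_j\le Y_a\}$. With $u_a=\log Y_a-k\log(m+1)$, this volume is
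$$(m+1)^k\int_0^{u_a}\frac{e^uu^{k-1}}{(k-1)!}du\ \ge\ \frac{Y_a(u_a-1)^{k-1}}{2(k-1)!}=\frac{Y_aL^k}{k!}e^{o(k)}.$$
Here we used $u_a=L-O(k\log L)=L\{1-o(1)\}$, uniformly in $a$. Next, choosing $k$ distinct indices one at a time gives
$$\sum_a\prod_j\beta(a_j)\ge\frac1{k!}\Big\{\sum_{1\le i\le\tau'/\ell}\beta(i)-k\max_i\beta(i)\Big\}^k=\frac{\{b'+o(1)\}^k}{k!}.$$
By Stirling's formula,
$$\dim\mathcal E\ge e^{L+o(k)}\frac{(b'L)^k}{(k!)^2}=e^{L+2k+o(k)}.$$
Now let $\tau'\uparrow\tau$ slowly. We obtain a space $\mathcal E$ that satisfies (11) and is supported on a single $\Delta_k$, with
$$k\sim\sqrt{bL},\qquad\log\dim\mathcal E\ge L+\{2+o(1)\}\sqrt{bL}.\tag{12}$$
Since $\dim\mathcal E\le D(\lambda)\le2d(\lambda)$, Theorem 1 follows from (8) and (12). □

Substituting $\lambda=\rho_n(a)$ in Theorem 1, with $a$ bounded, gives
$$\log\frac{d(\lambda)}{n\lambda}=\frac{2m+1}{2m}\{\kappa-a+o(1)\}\sqrt{\log n}.\tag{13}$$
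The same formula holds with $\dim\mathcal E$ in place of $d(\lambda)$.

## Appendix B: proof of asymptotic convergence

Write $\|f\|_\lambda^2=V(f)+\lambda\|f\|^2$, and define
$$U(f)=\frac1n\sum_i\int f_i\,dM_i,\qquad V_A(f)=\frac1n\sum_i\int f_i^2\,dA_i,\qquad V_N(f)=\frac1n\sum_i\int f_i^2\,dN_i .$$

*Step 1: Stochastic terms.*

Take an orthonormal basis $e_\nu$ of $\mathcal H$ that diagonalizes $V$, including any null directions. The functions $\psi_\nu=e_\nu/\sqrt{\mu_\nu+\lambda}$ are orthonormal for $\|\cdot\|_\lambda$. Their sum of squares $\chi=\sum_\nu\psi_\nu^2$ satisfies $\chi\le c_0^2/\lambda$ and $E\int\chi_i\,dA_i=d(\lambda)$. Since $A_i(\tau)\le c$, the martingale isometry gives
$$E\Big(\int\chi_i\,dA_i\Big)^2+E\Big(\int\chi_i\,dN_i\Big)^2\le c\,d(\lambda)/\lambda.\tag{14}$$
The isometry also gives
$$E\sup_{\|f\|_\lambda\le1}U(f)^2=\sum_\nu EU(\psi_\nu)^2=d(\lambda)/n.$$
Next bound the operator norm by the Hilbert–Schmidt norm, and use independence and the Cauchy–Schwarz inequality:
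$$E\sup_{\|f\|_\lambda\le1}|V_N(f)-V(f)|^2\le\frac1nE\sum_{\nu,\nu'}\Big(\int\psi_{\nu,i}\psi_{\nu',i}\,dN_i\Big)^2\le\frac1nE\Big(\int\chi_i\,dN_i\Big)^2\le\frac{c\,d(\lambda)}{n\lambda}.$$
The same bound holds for $V_A$.

The ratio $d(\lambda)/\lambda$ is continuous and strictly decreasing. Define $\lambda_-<\lambda_+$ by
$$d(\lambda_-)=\frac{4n\lambda_-}{\log n},\qquad d(\lambda_+)=\frac{n\lambda_+}{4\log n}.$$
By (13), $\lambda_\pm=\rho_n(\kappa+o(1))$. Put $\xi_n=(\log n)^{-1/4}$. By Markov's inequality at $\lambda=\lambda_-$, with probability tending to one, all $f\in\mathcal H$ satisfy
$$|U(f)|\le\xi_n\sqrt\lambda\,\|f\|_\lambda,\qquad|V_A(f)-V(f)|\vee|V_N(f)-V(f)|\le\xi_n\|f\|_\lambda^2.\tag{15}$$
The right sides increase with $\lambda$, so (15) then holds for all $\lambda\ge\lambda_-$.

*Step 2: The selected parameter.*

View $V$ and $V_N$ as operators on $\mathcal H$. The nonzero eigenvalues of $V_N$ are those of $Q/n$, so $\hat d(\lambda)=\mathrm{tr}\{V_N(V_N+\lambda)^{-1}\}$. Under (15), for large $n$, this lies between $2/3$ and $2$ times
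$$\mathrm{tr}\{V_N(V+\lambda)^{-1}\}=\frac1n\sum_i\int\chi_i\,dN_i .$$
At $\lambda=\lambda_\pm$, the last quantity has mean $d(\lambda)\to\infty$ and, by (14), variance $o(1)$. Thus, with probability tending to one, $d/4<\hat d<4d$ at both $\lambda_-$ and $\lambda_+$. By (4), this implies $\lambda_-<\hat\lambda<\lambda_+$.

*Step 3: Localization.*

Assume (15), and let $\lambda\in[\lambda_-,\lambda_+]$. Write $f=f_0+f_1$ with $f_0\in\mathcal N_J$ and $\|f_1\|^2=J(f)$. We have $V(f_1)\le cJ(f)$. Since $w\ge cG$ on $\Delta_1$, we also have $\|f_0\|^2\le cV(f_0)$. Hence $\|f\|^2\le c(V+J)(f)$. For $\lambda\le1$ this gives $(V+\lambda J)(f)\ge c_1\|f\|_\lambda^2$ with a constant $c_1>0$.

The value of (3) at $\eta_0+f$, minus its value at $\eta_0$, is
$$\Psi(f)=-U(f)+\frac1n\sum_i\int(e^{f_i}-1-f_i)\,dA_i+\lambda J(\eta_0,f)+\frac\lambda2J(f).$$

Let $g$ be the component of $\eta_0$ orthogonal to $\mathcal H_n$. Then $\|g\|\le B$. Also $g$ vanishes at every observed recurrence, so $V_N(g)=0$. For large $n$, (15) gives $\|g\|_\lambda^2\le2B^2\lambda$. Using (15) and $|g|\le c_0B$, we get $\Psi(-g)\le c_2\lambda$ for a constant $c_2$. Note that $\eta_0-g\in\mathcal H_n$.

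Now suppose that $\|f\|_\lambda=r\sqrt\lambda$, so that $|f|\le c_0r$. Use the inequalities
$$e^y-1-y\ge\frac{y^2}{2+|y|},\qquad J(\eta_0,f)\ge-B^2-\frac{J(f)}4 .$$
Together with (15), they give
$$\Psi(f)\ge\frac{(V_A+\lambda J)(f)}{4+c_0r}-\lambda B^2-\xi_nr\lambda\ge\lambda\Big\{\frac{(c_1-\xi_n)r^2}{4+c_0r}-B^2-\xi_nr\Big\}.$$
For a sufficiently large fixed $r>\sqrt2B$ and all large $n$, this exceeds $c_2\lambda$.

The point $-g$ lies inside the ball $\|f\|_\lambda<r\sqrt\lambda$. By convexity, $\Psi>\Psi(-g)$ everywhere outside this ball. A continuous convex functional attains its minimum on a closed bounded convex subset of a Hilbert space. So the minimizers of (3) in $\mathcal H$ and in $\mathcal H_n$ exist, and both satisfy $\|\hat\eta-\eta_0\|_\lambda\le r\sqrt\lambda$. Consequently
$$\|\hat\eta-\eta_0\|\le r,\qquad V(\hat\eta-\eta_0)\le r^2\lambda_+,\qquad\mathrm{SKL}(\eta_0,\hat\eta)\le e^{c_0r}r^2\lambda_+ .$$
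This holds simultaneously for all $\lambda\in[\lambda_-,\lambda_+]$, and so for $\hat\lambda$. Theorem 2 follows. □

## Appendix C: proofs of the lower bounds

**Lemma 3** *Let $\eta_0$ be bounded. Let $\zeta_1,\ldots,\zeta_{D_n}$, with $D_n\to\infty$, be $V$-orthogonal functions supported on a single $\Delta_k$, where $k$ may depend on $n$. Suppose that $c/n\le V(\zeta_\nu)\le1/n$, and that all sums $\sum_\nu\omega_\nu\zeta_\nu$ with $\omega_\nu\in\{0,1\}$ are uniformly bounded. Put $\eta_\omega=\eta_0+\sum_\nu\omega_\nu\zeta_\nu/\log n$. Then for some $c'>0$,*
$$\inf_{\tilde\eta}\max_\omega\mathrm{Prob}_{\eta_\omega}\Big\{\mathrm{SKL}(\eta_\omega,\tilde\eta)\ge\frac{c'D_n}{n\log^2n}\Big\}\to1 .$$
*The same holds for the loss $V$ computed under $\eta_\omega$.*

*Proof* Put $g_\omega=\eta_\omega-\eta_0$, and let $w_\omega$ be the weight (1) under $\eta_\omega$. On $\Delta_k$ only the factor $j=1$ of (1) changes, so $1/2\le w_\omega/w\le2$ there for large $n$. The Kullback–Leibler divergence of the sample under $\eta_\omega$ from the sample under $\eta_0$ is
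$$n\int_{\Delta_k}(g_\omega-1+e^{-g_\omega})\,w_\omega\le cnV(g_\omega)\le cD_n/\log^2n .$$

Let $\tilde g$ be $\tilde\eta-\eta_0$ clipped to $[-1,1]$. For large $n$ we have $|g_\omega|\le1$. Since $y(e^y-1)\ge c\min(y^2,4)$, both losses are at least $c\int_{\Delta_k}(\tilde g-g_\omega)^2w$.

The Varshamov–Gilbert bound provides $2^{D_n/8}$ vectors $\omega$ at mutual Hamming distance at least $D_n/8$ (Tsybakov 2009, Lemma 2.9). Any two of them satisfy $V(g_\omega-g_{\omega'})\ge cD_n/(n\log^2n)$. A loss below a small multiple of this quantity therefore identifies $\omega$. By Fano's inequality, every rule for identifying $\omega$ has average error probability at least
$$1-\frac{cD_n/\log^2n+\log2}{(D_n/8)\log2},$$
which tends to one. □

*Proof of Theorem 3* Take $\lambda=\rho_n(\kappa-\varepsilon/2)$ and the space $\mathcal E$ of (11) and (12). By (13), $\dim\mathcal E\ge D_n:=\lfloor n\lambda\rfloor$ for large $n$. Choose $V$-orthogonal $\zeta_1,\ldots,\zeta_{D_n}\in\mathcal E$ with $V(\zeta_\nu)=1/n$. By (11),
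$$\Big\|\sum_\nu\omega_\nu\zeta_\nu\Big\|^2\le\frac{D_n}{n\lambda}\le1.$$
So these sums are bounded by $c_0$, and $\eta_\omega\in\mathcal F_n$ with $k_n$ given by (12). Lemma 3 applies, and $c'D_n/(n\log^2n)\ge\rho_n(\kappa-\varepsilon)$ for large $n$. □

*Proof of Proposition 1* Take $\eta_0=0$, so that $c\le w\le1$ on $\{|x|\le\tau/2\}$. Let $\phi\ne0$ be smooth and supported in $(0,1)$, with $|\phi^{(l)}|\le1$ for $0\le l\le\alpha$. Put $k=\lfloor2\sqrt{\alpha\log n/\log\log n}\rfloor$, and define $\ell$ by $\ell^{2\alpha+k}(\int\phi^2)^k=1/n$. Then $\log(1/\ell)\sim(\log n)/k$.

On each box (9) with $\tau'=\tau/2$, place a translate of $\ell^\alpha\prod_j\phi(x_j/\ell)$. These functions satisfy the hypotheses of Lemma 3, and all $\eta_\omega$ lie in $\mathcal C_\alpha$. Their number is $D_n=\binom{\lfloor\tau/(2\ell)\rfloor}{k}$. Thus
$$D_n/n\ge\ell^{2\alpha}k^{-k}e^{-O(k)}=\exp\{-(2\sqrt\alpha+o(1))\sqrt{\log n\,\log\log n}\},$$
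and Lemma 3 gives the claim. □

*Proof of Proposition 2* Let $\eta_0=\sqrt{\theta/2}\,(x_{p+1}-x_{p+2})$ on $\Delta_{p+2}$, and $\eta_0=0$ elsewhere. Then $\|\eta_0\|\le1$. By (1), $w\ge c$ on $\Delta'=\{x\in\Delta_{p+2}:|x|\le\tau/2\}$. Exchanging $x_{p+1}$ and $x_{p+2}$ leaves $\tilde\eta$ unchanged and reverses the sign of $\eta_0$. Hence
$$V(\tilde\eta-\eta_0)\ge c\int_{\Delta'}\eta_0^2\,dx=c\,\theta\,(\tau/2)^{p+4}/(p+4)!.\qquad\Box$$
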